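# On the Oracle Property of Adaptive LASSO for Predictive Regression: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the oracle theorem that Lee and Shi (2018) state for the adaptive LASSO with a fixed number of stationary, unit root and cointegrated predictors. We replace the limit theory for the penalized criterion by one elementary deterministic lemma. With unit roots alone, the lemma gives their result in one paragraph, under the original tuning conditions. With cointegration their theorem is false as stated. We prove a corrected version under explicit conditions on the cointegrated predictors, for nonsingular linear processes with four moments and an error uncorrelated with the stationary regressors and cointegrating residuals. In this setting our proof covers every case in which the original conclusions are true, provided that the limiting score is nondegenerate and the nonzero coefficients of cointegrated predictors are of larger order than $n^{-1/2}$.

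Key words: adaptive LASSO, cointegration, oracle property, predictive regression, variable selection

JEL code: C22, C52

## 1 Introduction

Predictive regressions often combine series of very different persistence. Some are stationary, some have unit roots, and some share stochastic trends. Because the categories are hard to tell apart, it is useful to have a selection method that needs no prior classification.

The main result of Lee and Shi (2018, henceforth LS), their Theorem 3.4, asserts that the adaptive LASSO is such a method: it selects the true model and has the limit law of least squares on that model. The proof follows Zou (2006). It localizes the criterion, finds an extended-valued limit, passes to the minimizer by a convexity lemma, and then derives further limits for the Karush–Kuhn–Tucker (KKT) conditions.

We give a shorter argument by measuring errors through fitted values. In that norm the OLS error is $O_p(1)$ for every mixture of regressors. One comparison of criterion values bounds the LASSO error, the KKT conditions remove the irrelevant variables, and the same comparison then places the estimator next to the oracle. Selection and oracle equivalence require only tightness.

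**Theorem 3.4 of LS cannot be proved as printed, because both of its conclusions can fail.** Example 3.5 shows this with two Gaussian regressors. We prove the following instead.

- Theorem 2.2 is the unit root theorem of LS, with its full range of coefficients and tuning parameters.
- Theorem 3.3 is the corrected theorem for mixed roots. It uses the moment and orthogonality conditions in Assumption 3.1, together with conditions (C1)–(C4), which are void without cointegration.
- Theorem 3.6 shows that the printed conclusions hold exactly in the cases where Theorem 3.3 delivers them. This converse assumes a nondegenerate score and condition (C1), that active cointegrated predictors have coefficients of larger order than $n^{-1/2}$.

When (C1) fails we give a counterexample but no classification.

**Literature Review** The closest work is Lee, Shi and Gao (2022), the later version of LS. They correct the normalization by a rotation, which we adopt. With fixed coefficients on the cointegrated predictors, they show that the pure I(0) and I(1) predictors are selected correctly. They also point out that inactive cointegrated predictors may survive, and they propose a twin adaptive LASSO, which we do not study. That discovery is theirs. Our contribution is the short proof and the exact condition for selection consistency.

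Mendes (2011) proves sign consistency in cointegrating regressions. Gonzalo and Pitarakis (2026) obtain sure screening when cointegration is confined to inactive regressors, and selection consistency when the regressors are not cointegrated. Reichold and Schneider (2026) develop moving-parameter theory for non-cointegrated regressors. Chen, Liao, Mei and Shi (2026) handle cointegration with folded concave penalties.

The ingredients of our lemma are familiar. The basic inequality and compatibility conditions come from high-dimensional LASSO theory (Bickel, Ritov and Tsybakov, 2009; Bühlmann and van de Geer, 2011). Comparing an inactive column with a combination of active ones is the idea behind the irrepresentable condition of Zhao and Yu (2006). Amann and Schneider (2023) use a different deterministic comparison between the adaptive LASSO and least squares.

Section 2 presents the lemma and applies it to unit roots. Section 3 treats mixed roots. All proofs are in the Appendix, and none uses a result of LS.

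**Notation** $\|\cdot\|$ is the Euclidean norm, $\iota_j$ is the $j$th unit vector, and $\Longrightarrow$ is weak convergence. "Wpa1" means with probability approaching one. A set used as a subscript selects a subvector or principal submatrix, and $\mathbb R^S$ is the space of vectors in $\mathbb R^p$ supported on $S$. $K$ is a generic constant. Factors $O_p(\cdot)$ and $o_p(\cdot)$ that multiply functions of $h$ do not depend on $h$. We write $a\asymp_p b$ if $a\le O_p(1)b$ and $b\le O_p(1)a$.

## 2 Oracle Theory with Unit Roots

Throughout the paper $p$ is fixed and

$$y=W\theta^*+u,\qquad \theta_j^*=\theta_{0j}/n^{\delta_j},\qquad \delta_j\in[0,1),\qquad\bar\delta=\max_j\delta_j. \tag{1}$$

The $n\times p$ matrix $W$ has columns $W_j$. In our models it has full column rank wpa1, and we work on that event. For fixed $\gamma\ge1$, the adaptive LASSO is

$$\hat\theta=\arg\min_\theta\ \|y-W\theta\|^2+J(\theta),\qquad J(\theta)=\sum_{j=1}^p\tau_j|\theta_j|,\qquad \tau_j=\lambda_n|\hat\theta_j^{ols}|^{-\gamma},$$

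with the convention $\infty\cdot0=0$. Let $J_S$ be the same sum restricted to $j\in S$.

The true and selected active sets are $M=\{j:\theta_{0j}\ne0\}$ and $\hat M=\{j:\hat\theta_j\ne0\}$. The oracle estimator $\hat\theta^{or}$ is least squares over $\mathbb R^M$. With $P_W$ the projection onto the columns of $W$, put

$$U=\|P_Wu\|=\|W(\hat\theta^{ols}-\theta^*)\|.$$

### 2.1 A Deterministic Lemma

**Lemma 2.1** *Suppose that $\tau_k<\infty$ for $k\in M$ and that, for some $\eta\ge0$,*

$$J_M(h)\le\eta\|Wh\|+J_{M^c}(h)\quad\text{for all }h\in\mathbb R^p. \tag{2}$$

*(a) $\|W(\hat\theta-\theta^*)\|\le2U+\eta$.*

*(b) If $j\in\hat M$, then $\tau_j\le J(a)+(6U+2\eta)\|W_j-Wa\|$ for every $a\in\mathbb R^M$.*

*(c) If $\hat M\subseteq M$, then $\|W(\hat\theta-\hat\theta^{or})\|\le\eta$.*

Part (a) keeps the active variables, part (b) removes the inactive ones, and part (c) transfers the oracle's limit law.

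### 2.2 Oracle Property with Unit Root Regressors

**Assumption 2.1** *The rows of $W$ are $x_i'$, where $x_i=\sum_{k\le i}e_k$. The vectors $(e_i',u_i)'$ are iid with mean zero and finite variance, and $\mathbb E e_ie_i'$ is positive definite.*

Let $(B_x',B_u)'$ be the Brownian limit of the normalized partial sums. The classical limit (9), recalled in the Appendix, gives

$$\Big(\frac{W'W}{n^2},\frac{W'u}{n}\Big)\Longrightarrow(\Omega,\zeta)=\Big(\int_0^1B_xB_x',\ \int_0^1B_x\,dB_u+\mathbb Ee_iu_i\Big), \tag{3}$$

with $\Omega$ positive definite almost surely. LS omit the term $\mathbb Ee_iu_i$, which is present because $x_i$ contains $e_i$.

**Theorem 2.2** *Let Assumption 2.1 hold in model (1). If $\lambda_n\to\infty$ and $\lambda_nn^{\gamma\bar\delta-1}\to0$, then*

*(a) $P(\hat M=M)\to1$;*

*(b) $n(\hat\theta-\hat\theta^{or})=o_p(1)$ and $n(\hat\theta-\theta^*)_M\Longrightarrow\Omega_M^{-1}\zeta_M$.*

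**Remark 2.3** This is Theorem 2.1 of LS. Their further condition $\lambda_nn^{\gamma-1}\to\infty$ is automatic. The proof takes no limit of a criterion or of a KKT condition, and it uses no theorem on convergence of minimizers. Unlike sign-recovery proofs in the style of Zhao and Yu (2006), it constructs no candidate solution and needs no sign vector or partitioned Gram matrix.

## 3 Oracle Theory with Mixed Roots and Cointegration

### 3.1 Sample moments with mixed roots

Now let $W=[Z,X_1^c,X_2^c,X]$, with $p_z,p_1,p_2,p_x$ columns in the four blocks, and let

$$X_1^c=X_2^cA_1'+V_1 .$$

The rows $z_i^{+\prime}$ of $Z^+=[Z,V_1]$ are stationary. The rows of $X^+=[X_2^c,X]$ are $x_i^{+\prime}$, where $x_i^+=\sum_{k\le i}e_k^+$. As in LS, $\delta_j=0$ for $j\le p_z+p_1$. We have $W=[Z^+,X^+]Q$ for the invertible matrix

$$Q=\begin{pmatrix}\Gamma\\ \Pi\end{pmatrix},\qquad \Gamma=[I_{p_z+p_1},\,0],\qquad \Pi=\begin{pmatrix}0&A_1'&I_{p_2}&0\\0&0&0&I_{p_x}\end{pmatrix}.$$

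**Assumption 3.1** *(i) $\psi_i=(z_i^{+\prime},e_i^{+\prime},u_i)'=\sum_{k\ge0}F_k\varepsilon_{i-k}$, where the $\varepsilon_i$ are iid with mean zero and positive definite variance $\Sigma_\varepsilon$. Moreover $F_0=I$, $\sum_kk\|F_k\|<\infty$, and $F(1)=\sum_kF_k$ is nonsingular.*

*(ii) $\mathbb Ez_i^+u_i=0$ and $\mathbb E\|\varepsilon_i\|^4<\infty$.*

Define $R_n=\operatorname{diag}(\sqrt n\,I_{p_z+p_1},\,nI_{p_2+p_x})$ and

$$G_n=R_n^{-1}[Z^+,X^+]'[Z^+,X^+]R_n^{-1},\qquad s_n=R_n^{-1}[Z^+,X^+]'u .$$

**Lemma 3.1** *Under Assumption 3.1,*

$$(G_n,s_n)\Longrightarrow(\Omega^+,\xi^+),\qquad\Omega^+\text{ positive definite almost surely}. \tag{4}$$

*Here $\Omega^+=\operatorname{diag}(\Omega_Z,\Omega_X)$ and $\xi^+=(\xi_Z',\xi_X')'$, with*

$$\Omega_Z=\mathbb Ez_i^+z_i^{+\prime},\quad\Omega_X=\int_0^1B_xB_x',\quad\xi_Z=B_*(1),\quad\xi_X=\int_0^1B_x\,dB_u+\sum_{k\ge0}\mathbb Ee_0^+u_k,$$

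*and $(B_x,B_u,B_*)$ is a Brownian motion with the long-run covariance of $(e_i^+,u_i,z_i^+u_i)$.*

**Remark 3.2** LS assert the convergence of $(G_n,s_n)$ without Assumption 3.1(ii), but some such condition is needed. Their assumption allows $\Sigma_\varepsilon=I$ with an MA(1) whose $F_1$ is a matrix of ones. Then $\mathbb Ez_i^+u_i\ne0$ and OLS is inconsistent. Theorem 3.3 uses Assumption 3.1 only through (4), so it remains valid under any other conditions that give (4). We always take $(\Omega^+,\xi^+)$ to be the limit of $(G_n,s_n)$, which is its role in displays (27)–(28) of LS.

### 3.2 Oracle property with mixed roots

Since $\gamma\ge1$, the tuning condition of LS is equivalent to

$$\lambda_n\to\infty,\qquad\lambda_n/\sqrt n\to0,\qquad\lambda_nn^{\gamma\bar\delta-1}\to0. \tag{5}$$

Their Theorem 3.4 asserts that (5) implies

$$P(\hat M=M)\to1, \tag{6}$$

$$\big(R_n(\hat\theta-\theta^*)\big)_M\Longrightarrow(\Omega_M^+)^{-1}\xi_M^+. \tag{7}$$

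The $j$th column $\pi_j$ of $\Pi$ holds the loadings of predictor $j$ on the stochastic trends. Say that $j$ is *tied to* a set $S$ if

$$\pi_j\in\operatorname{span}\{\pi_k:k\in S\setminus\{j\}\},$$

that is, if the other predictors in $S$ can cancel its trend. The predictors fall into three classes:

- $\mathcal I_0$, the stationary ones, for which $\pi_j=0$;
- $\mathcal C$, the cointegrated ones, for which $\pi_j\ne0$ and $j$ is tied to $\{1,\dots,p\}$;
- $\mathcal I_1$, the remaining unit root predictors.

Let $\mathcal D$ be the set of inactive cointegrated predictors that are not tied to $M$. We use four conditions.

**(C1)** $\delta_k<1/2$ for every $k\in M\cap\mathcal C$.

**(C2)** $\lambda_nn^{\gamma\delta_k-1/2}\to0$ for every $k\in M\cap\mathcal C$ that is tied to $M$.

**(C3)** Either $\mathcal D=\emptyset$ or $\lambda_nn^{\gamma/2-1}\to\infty$.

**(C4)** No nonstationary column of $X_1^c$ is active.

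To state the limit law, choose a basis $H_0$ of $\mathbb R^M\cap\ker\Pi$ and extend it to a basis $[H_0,H_1]$ of $\mathbb R^M$. Put $L=\operatorname{diag}(\Gamma H_0,\Pi H_1)$.

**Theorem 3.3** *Let Assumption 3.1, (5), (C1) and (C2) hold.*

*(a) $P(M\subseteq\hat M\subseteq M\cup\mathcal D)\to1$.*

*(b) If (C3) also holds, then (6) holds, $R_nQ(\hat\theta-\hat\theta^{or})=o_p(1)$, and*

$$R_nQ(\hat\theta-\theta^*)\Longrightarrow L(L'\Omega^+L)^{-1}L'\xi^+. \tag{8}$$

*(c) If (C3) and (C4) also hold, then (7) holds.*

**Remark 3.4** If $\mathcal C=\emptyset$, all four conditions hold automatically and we obtain (6) and (7). If the cointegrated predictors have fixed coefficients, (C1) holds and (C2) follows from (5). Condition (C4) makes (C2) void, because the nonzero active loadings are then distinct unit vectors.

### 3.3 Limits of the oracle property

The argument of LS breaks at their display (29), which claims that $R_nQ^{-1}R_n^{-1}\to I$. This matrix contains the block $-\sqrt nA_1'$, so it diverges unless $A_1=0$. The conclusions themselves can also fail.

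**Example 3.5** Let $W=[x_1,x_2]$, where $x_2$ is a random walk, $x_1=x_2+v$, and $(v_i,\Delta x_{2i},u_i)$ is iid $N(0,I_3)$. Take $\gamma=1$ and $\lambda_n=n^{1/4}$. Each case below satisfies Assumption 3.1 and all hypotheses of LS.

(i) If $\theta^*=(0,0)'$, then $P(\hat M=M)\to0$. Only (C3) fails.

(ii) If $\theta^*=(1,-1)'$, then $n(\hat\theta_2-\theta_2^*)$ is not tight, so (7) is false. Only (C4) fails.

(iii) If $\theta^*=(0,n^{-1/2})'$, then $\limsup P(\hat M=M)<1$. Only (C1) fails.

The first two failures are general.

**Theorem 3.6** *Let Assumption 3.1, (5) and (C1) hold, and let $\xi_Z$ have nonsingular variance.*

*(a) Suppose that (C2) holds, $\mathcal D\ne\emptyset$, and $\lambda_nn^{\gamma/2-1}\to c<\infty$ along a subsequence. Along that subsequence $\limsup P(\hat M=M)<1$, and $P(\hat M=M)\to0$ if $c=0$.*

*(b) Statements (6) and (7) both hold if and only if (C3) and (C4) both hold.*

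**Remark 3.7** If $\gamma=1$ or $\bar\delta\ge1/2$, then (5) forces $\lambda_nn^{\gamma/2-1}\to0$. Under (C2) and the hypotheses of Theorem 3.6, the probability of correct selection then tends to one if $\mathcal D=\emptyset$ and to zero otherwise. In these cases an inactive cointegrated predictor obstructs selection exactly when it carries a trend that the active predictors cannot cancel. The coefficient pattern in DGP 2 of LS violates both (C3) and (C4).

## References

[1] Amann, N., & Schneider, U. (2023). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. *Econometric Theory*. arXiv:1810.02665.

[2] Bickel, P. J., Ritov, Y., & Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 1705–1732.

[3] Brockwell, P. J., & Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

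[4] Bühlmann, P., & van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

[5] Chen, H., Liao, C., Mei, Z., & Shi, Z. (2026). Cointegrated regressors: Where folded concave penalties go beyond LASSO. arXiv:2610.14617.

[6] Gonzalo, J., & Pitarakis, J.-Y. (2026). Detecting sparse cointegration. arXiv:2501.13839, version of March 2026.

[7] Lee, J. H., & Shi, Z. (2018). On LASSO for predictive regression. Manuscript, March 2018.

[8] Lee, J. H., Shi, Z., & Gao, Z. (2022). On LASSO for predictive regression. *Journal of Econometrics*, 229, 322–349. Our description follows arXiv:1810.03140.

[9] Mendes, E. F. (2011). Model selection consistency for cointegrating regressions. arXiv:1104.5667.

[10] Phillips, P. C. B. (1988). Weak convergence of sample covariance matrices to stochastic integrals via martingale approximations. *Econometric Theory*, 4, 528–533.

[11] Phillips, P. C. B., & Solo, V. (1992). Asymptotics for linear processes. *Annals of Statistics*, 20, 971–1001.

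[12] Reichold, K., & Schneider, U. (2026). Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204, version of March 2026.

[13] Zhao, P., & Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7, 2541–2563.

[14] Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.

## A Technical Appendix

We use the following classical limit (Phillips, 1988; Phillips and Solo, 1992). Let $\psi_i=\sum_{k\ge0}F_k\varepsilon_{i-k}$ with $\varepsilon_i$ iid $(0,\Sigma_\varepsilon)$ and $\sum_kk\|F_k\|<\infty$. For $S_i=\sum_{k=1}^i\psi_k$,

$$\Big(n^{-1/2}S_{\lfloor n\cdot\rfloor},\ n^{-1}\sum_{i\le n}S_i\psi_i'\Big)\Longrightarrow\Big(B,\ \int_0^1B\,dB'+\sum_{k\ge0}\mathbb E\psi_0\psi_k'\Big), \tag{9}$$

where $B$ is a Brownian motion with variance $F(1)\Sigma_\varepsilon F(1)'$.

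If a $d$-dimensional subvector $B_x$ has nonsingular variance, then $\int B_xB_x'$ is almost surely positive definite. Indeed, its paths are continuous and its values at $d$ distinct positive times are almost surely linearly independent.

### A.1 Proofs in Section 2

**Proof of Lemma 2.1.** Let $\theta\in\mathbb R^M$ and $h=\hat\theta-\theta$. The criterion is no larger at $\hat\theta$ than at $\theta$, so

$$\|Wh\|^2\le2(y-W\theta)'Wh+J_M(h)-J_{M^c}(h). \tag{10}$$

By (2), $J_M(h)-J_{M^c}(h)\le\eta\|Wh\|$. For $\theta=\theta^*$ the first term on the right is at most $2U\|Wh\|$, which gives (a). For $\theta=\hat\theta^{or}$ and $\hat M\subseteq M$ that term is zero, which gives (c).

The KKT conditions say that $g=2W'(y-W\hat\theta)$ satisfies $|g_k|\le\tau_k$, with equality on $\hat M$. Hence for $j\in\hat M$,

$$\tau_j=\big|a'g+2(W_j-Wa)'\big(P_Wu-W(\hat\theta-\theta^*)\big)\big|\le J(a)+2(3U+\eta)\|W_j-Wa\|.\qquad\blacksquare$$

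**Proof of Theorem 2.2.** By (3), $\|Wh\|\asymp_pn\|h\|$ and $U=O_p(1)$, so $\hat\theta^{ols}-\theta^*=O_p(1/n)$. For $k\in M$ we have $n|\theta_k^*|\to\infty$, and so $\tau_k=O_p(\lambda_nn^{\gamma\bar\delta})=o_p(n)$. Thus (2) holds with $\eta=o_p(1)$. Lemma 2.1(a) gives $\hat\theta-\theta^*=O_p(1/n)$, so $M\subseteq\hat M$ wpa1. For $j\notin M$ we have $\|W_j\|/\tau_j=O_p(n^{1-\gamma}/\lambda_n)=o_p(1)$, so Lemma 2.1(b) with $a=0$ gives $j\notin\hat M$ wpa1. Lemma 2.1(c) now gives $n(\hat\theta-\hat\theta^{or})=o_p(1)$. Finally, $n(\hat\theta^{or}-\theta^*)_M\Longrightarrow\Omega_M^{-1}\zeta_M$ by (3). ∎

### A.2 Proofs in Section 3

**Proof of Lemma 3.1.** The ergodic theorem gives $Z^{+\prime}Z^+/n\to\Omega_Z$, which is positive definite because $\mathbb E\psi_i\psi_i'\ge\Sigma_\varepsilon$. By (9), $(X^{+\prime}X^+/n^2,X^{+\prime}u/n)\Longrightarrow(\Omega_X,\xi_X)$ and $X^{+\prime}Z^+/n^{3/2}=o_p(1)$.

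For $Z^{+\prime}u/\sqrt n$ we use the usual truncation argument. For fixed vectors $f,g$ and lags $k,l$, the products $(f'\varepsilon_{i-k})(g'\varepsilon_{i-l})$ are uncorrelated over $i$ and have standard deviation at most $K\|f\|\|g\|$. By Minkowski's inequality, cutting the filter at lag $m$ therefore changes the centered, normalized partial sums of $(\psi_i,z_i^+u_i)$ by $O(\sum_{k>m}\|F_k\|)$ in $L^2$, uniformly in $n$.

The truncated sequence is stationary and $m$-dependent with finite variance. By the central limit theorem for such sequences (Brockwell and Davis, 1991, Theorem 6.4.2), its centered, normalized partial sums have Brownian finite-dimensional limits. Letting $m\to\infty$ gives the same for $(\psi_i,z_i^+u_i)$, which has mean zero.

This convergence is joint with (9). All components are tight, the joint law of $(B,B_*(1))$ has just been identified, and the second limit in (9) is a measurable function of $B$. ∎

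**Proof of Theorem 3.3.** *Step 1: the weights.* We have $\|Wh\|^2=(R_nQh)'G_n(R_nQh)$ and $U^2=s_n'G_n^{-1}s_n$. Since $Q$ is invertible, (4) gives

$$U=O_p(1),\qquad\|Wh\|\asymp_p\|R_nQh\|\asymp_p\sqrt n\|h\|+n\|\Pi h\|. \tag{11}$$

If $k\in S$ is not tied to $S$, some vector $f$ has $f'\pi_k=1$ and $f'\pi_l=0$ for all other $l\in S$. Expanding $f'\Pi h$ shows that

$$|h_k|\le K\|\Pi h\|+K\sum_{j\notin S}|h_j|. \tag{12}$$

Put $r_j=n$ for $j\in\mathcal I_1$ and $r_j=\sqrt n$ otherwise. By (11), and by (12) with $S=\{1,\dots,p\}$,

$$r_j|h_j|\le O_p(1)\|Wh\|. \tag{13}$$

In particular $\hat\theta_j^{ols}-\theta_j^*=O_p(1/r_j)$. By (C1), $r_k|\theta_k^*|\to\infty$ for all $k\in M$. Hence

$$\tau_k=O_p(\lambda_nn^{\gamma\delta_k})=o_p(n)\quad(k\in M),\qquad1/\tau_j=O_p(\lambda_n^{-1}r_j^{-\gamma})=o_p(1/r_j)\quad(j\notin M). \tag{14}$$

Because $\delta_k<1/2$ on $M\setminus\mathcal I_1$, it follows that

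$$\tau_k/\tau_j=o_p(1)\qquad(k\in M\setminus\mathcal I_1,\ j\notin M). \tag{15}$$

*Step 2: active variables.* Let $k\in M$. If $k\in\mathcal I_1$ or $k$ is tied to $M$, then $\tau_k=o_p(r_k)$ by (14), (5) and (C2). So (13) gives $\tau_k|h_k|\le o_p(1)\|Wh\|$. For any other $k\in M$, apply (12) with $S=M$ and then (11), (14) and (15):

$$\tau_k|h_k|\le o_p(1)\|Wh\|+o_p(1)J_{M^c}(h).$$

Summing over $k$ shows that (2) holds wpa1 with $\eta=o_p(1)$. Lemma 2.1(a) and (13) give $\hat\theta_k-\theta_k^*=O_p(1/r_k)$, so $M\subseteq\hat M$ wpa1.

*Step 3: inactive variables.* Let $j\notin M$. By Lemma 2.1(b), $j\notin\hat M$ wpa1 if some $a\in\mathbb R^M$ satisfies

$$\big(J(a)+\|W_j-Wa\|\big)/\tau_j=o_p(1).$$

- If $j$ is tied to $M$, choose $a\in\mathbb R^M$ with $\Pi a=\pi_j$. Then $\|W_j-Wa\|=O_p(\sqrt n)$ by (11). Every $k$ with $a_k\ne0$ is tied to $M\cup\{j\}$, and so lies outside $\mathcal I_1$. The ratio is $o_p(1)$ by (14) and (15).
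- Otherwise $j\in\mathcal I_1\cup\mathcal D$. With $a=0$ the ratio is $O_p(n\lambda_n^{-1}r_j^{-\gamma})$. This is $o_p(1)$ for $j\in\mathcal I_1$, and also for $j\in\mathcal D$ under (C3).

This proves (a), and it proves (6) under (C3).

*Step 4: the limit law.* Under (C3), Lemma 2.1(c) and (11) give $R_nQ(\hat\theta-\hat\theta^{or})=o_p(1)$. The least squares formula in the basis $[H_0/\sqrt n,H_1/n]$ reads

$$R_nQ(\hat\theta^{or}-\theta^*)=L_n(L_n'G_nL_n)^{-1}L_n's_n,\qquad L_n=\begin{pmatrix}\Gamma H_0&\Gamma H_1/\sqrt n\\0&\Pi H_1\end{pmatrix}\to L. \tag{16}$$

The matrix $L$ has full column rank, since $\Gamma$ is injective on $\ker\Pi$ and $\Pi$ is injective on the span of $H_1$. So (4) gives (8).

Under (C4), $Qh=h$ on $\mathbb R^M$. We may then take $[H_0,H_1]=L$ to consist of the vectors $\iota_k$, $k\in M$, and (8) yields (7). ∎

**Proof of the claims in Example 3.5.** By Lemma 3.1, $\sqrt n(\hat\theta^{ols}-\theta^*)\Longrightarrow(N,-N)'$ with $N$ standard normal.

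(i) If $\hat\theta=0$, the KKT conditions require $2|x_2'u/n|\,|\sqrt n\hat\theta_2^{ols}|\le n^{-1/4}$. The left side converges weakly to $2|\int B_xdB_u|\,|N|$, which is positive almost surely.

(ii) Here the oracle is OLS, so Theorem 3.3(b) gives $\sqrt n(\hat\theta_2-\theta_2^*)\Longrightarrow-N$.

(iii) We have $n^{-3/4}(\tau_1,\tau_2)\Longrightarrow(|N|^{-1},|1-N|^{-1})$. Write $\hat u=y-W\hat\theta$. On the event $\hat M=\{2\}$, the KKT conditions give $2|x_2'\hat u|=\tau_2$ and $2|x_1'\hat u|\le\tau_1$. The equality implies

$$|\hat\theta_2-\theta_2^*|\le(|x_2'u|+\tau_2/2)/\|x_2\|^2=O_p(1/n).$$

Hence on this event $\tau_2\le\tau_1+2|v'\hat u|\le\tau_1+O_p(\sqrt n)$. Dividing by $n^{3/4}$ gives

$$\limsup P(\hat M=M)\le P(|N|\le|1-N|)=P(N\le1/2)<1.\qquad\blacksquare$$

**Proof of Theorem 3.6.** *Part (a).* Fix $j\in\mathcal D$. Steps 1 and 2 above and formula (16) do not use (C3). On the event $\hat M=M$, the bound $|g_j|\le\tau_j$ and Lemma 2.1(c) therefore give

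$$2\Big(\big|n^{-1}W_j'(y-W\hat\theta^{or})\big|-o_p(1)\Big)\big|\sqrt n\hat\theta_j^{ols}\big|^\gamma\le\lambda_nn^{\gamma/2-1}. \tag{17}$$

Put $L_1=\Pi H_1$ and $q=\pi_j-L_1(L_1'\Omega_XL_1)^{-1}L_1'\Omega_X\pi_j$. By (4) and (16), jointly,

$$n^{-1}W_j'(y-W\hat\theta^{or})=(R_nQ\iota_j/n)'\big(s_n-G_nR_nQ(\hat\theta^{or}-\theta^*)\big)\Longrightarrow q'\xi_X,$$

$$\sqrt n\hat\theta_j^{ols}=\sqrt n\,\iota_j'Q^{-1}R_n^{-1}G_n^{-1}s_n\Longrightarrow N_j:=\iota_j'Q^{-1}\Gamma'\Omega_Z^{-1}\xi_Z .$$

The vector $q$ is a function of $B_x$, and it is nonzero because $j$ is not tied to $M$. The columns of $Q^{-1}\Gamma'$ span $\ker\Pi$. Since $j\in\mathcal C$, this kernel contains a vector with nonzero $j$th entry, so $N_j$ is a nondegenerate normal variable.

Write $B_u=b'B_x+\sigma V$, where $V$ is a standard Brownian motion independent of $B_x$. Assumption 3.1(i) gives $\sigma>0$. The bridge $V(r)-rV(1)$ is jointly Gaussian with $(B_x,V(1),\xi_Z)$ and uncorrelated with it, hence independent of it. Conditionally on $(B_x,V(1),\xi_Z)$, the variable $N_j$ is thus fixed, while $q'\xi_X$ is normal with variance

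$$\sigma^2\int_0^1\Big(q'B_x(r)-\int_0^1q'B_x\Big)^2dr .$$

This variance is positive almost surely, since $q'B_x$ is continuous, starts at zero and is not identically zero. By (17) and the portmanteau theorem, along the subsequence,

$$\limsup P(\hat M=M)\le P\big(2|q'\xi_X|\,|N_j|^\gamma\le c\big).$$

The right side is less than one, and it is zero when $c=0$.

*Part (b).* Since (C4) implies (C2), sufficiency follows from Theorem 3.3.

Conversely, assume (6) and (7), and put $h=\hat\theta-\theta^*$. Step 1 does not use (C2), so (14), (5) and (7) give $J_M(h)=o_p(1)$. Then (10) gives $\|Wh\|^2\le2U\|Wh\|+o_p(1)$, so $\|Wh\|=O_p(1)$. By (11), $\sqrt n\,\Pi h=o_p(1)$.

Let $M_0=M\cap\{1,\dots,p_z+p_1\}$. By (6) and (7), the coordinates of $\sqrt nh$ outside $M_0$ are $o_p(1)$, so

$$\sum_{k\in M_0}\pi_k\sqrt nh_k=o_p(1).$$

But $\Omega^+$ is block diagonal, so (7) gives $\sqrt nh_{M_0}$ a normal limit with nonsingular variance. Therefore $\pi_k=0$ for all $k\in M_0$, which is (C4). Now (C2) holds, and part (a) together with (6) forces (C3). ∎
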